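# Performance Measures under Line Contingencies from an Energy Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coletta and Jacquod calculated the angle coherence and the primary control effort of a linearized, Kron-reduced power network after a Dirac-$\delta$ line fault that leaves the network connected. We give a short, self-contained proof of their six formulas. Both measures are dissipated energies: the control effort for the response itself, and the damping-weighted angle coherence for a primitive of the response in time. Each therefore equals an initial energy, which one static calculation gives for all types of lines. No Lyapunov equation, modal decomposition or eigenvector perturbation is needed. The control effort and the damping-weighted coherence are obtained for arbitrary positive inertias and dampings, and the unweighted coherence for uniform damping and arbitrary positive inertias.

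## I. Introduction

When a transmission line trips, the power it carried is redistributed. Some machines accelerate, others slow down, and the grid oscillates until damping restores synchrony. Time integrals of squared angle and frequency deviations measure the size of this transient. For disturbances of the power injections, such integrals have been evaluated with observability Gramians [1], [2], by modal decomposition for proportionally rated machines [3], and perturbatively for weakly heterogeneous machines [4].

Coletta and Jacquod [5] treated line faults in networks with both active and passive nodes. Their main results, Propositions 7 and 8 of [5], give the angle coherence for identical machines and the primary control effort for uniform damping over inertia ratios. Each consists of three formulas, according to the number of passive ends of the faulted line. Their proof shifts the Laplacian by $\epsilon\mathbb I$, diagonalizes the nonsymmetric stability matrix and solves a Lyapunov equation in its eigenbasis. It then treats the three types of lines separately, using the Sherman–Morrison formula, block inversion, and eigenvector perturbation theory for the limit $\epsilon\to0$. Later work on line disturbances in reduced networks retains the case distinction and the Sherman–Morrison step [6].

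Here we replace the spectral analysis by a single observation. The angle response to an impulse is the velocity of another free motion of the same network, released from rest. Its damping-weighted square integral is the energy dissipated by that motion, and so equals the initial potential energy. For a line fault, this energy is proportional to a difference of two effective resistances.

The ingredients have precedents. Poolla, Bolognani and Dörfler showed that the mechanical energy solves the Lyapunov equation for the primary control effort [2, Thm. 3], which is our frequency identity in Gramian form. Our angle identity is a transposed counterpart of [2, Thm. 4], where damping weights the inputs instead of the outputs. Applying an energy identity to a primitive in time is a device from the theory of wave equations, going back to Morawetz [7]. Replacing an open line by two self-consistent injections is the textbook route to line outage distribution factors [8], [9, Sec. III-A]. Our contribution is to combine these ideas into an elementary proof of the main results of [5], under weaker assumptions on the machines. The Gramians for general output weights, also derived in [5], are neither used nor rederived.

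Section II fixes the notation and Section III specifies the model. Section IV evaluates the performance measures for an impulse, and Section V applies the result to line faults, completing the proof. Section VI is a supplement on faults of short but finite duration. Section VII concludes.

## II. Notation and Elementary Properties

Let $e_i$ be the $i$th unit vector and $e_{(i,j)}=e_i-e_j$. A connected network with $N$ nodes and line susceptances $b_{ij}>0$ has the Laplacian $L=\sum b_{ij}\,e_{(i,j)}e_{(i,j)}^\top$, where the sum runs over lines. This matrix is positive semidefinite and its kernel consists of the constant vectors. With $\dagger$ denoting the Moore–Penrose pseudoinverse, the resistance distance is $\Omega_{ij}=e_{(i,j)}^\top L^\dagger e_{(i,j)}$.

The nodes are divided into a nonempty set $\mathcal N_g$ of active nodes and a set $\mathcal N_c$ of passive nodes. Blocks of vectors and matrices are labeled accordingly, and terms with a label $c$ are absent if $\mathcal N_c$ is empty. The block $L^{cc}$ is positive definite, because a nonzero vector that vanishes on $\mathcal N_g$ is not constant. The Kron reductions [10] of $L$ and of a vector $q\in\mathbb R^N$ are

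$$
L_{\rm red}=L^{gg}-L^{gc}(L^{cc})^{-1}L^{cg},\qquad q_{\rm red}=q_g-L^{gc}(L^{cc})^{-1}q_c. \tag{1}
$$

Multiplying out gives

$$
(Lz)_{\rm red}=L_{\rm red}\,z_g\qquad\text{for all }z\in\mathbb R^N. \tag{2}
$$

For $z_c=-(L^{cc})^{-1}L^{cg}z_g$ one has $z_g^\top L_{\rm red}z_g=z^\top Lz$. Together with (2), this shows that $L_{\rm red}$ is also positive semidefinite, with the constant vectors as its kernel.

## III. Network Model and Performance Measures

We use the model of [5]. Each active node has an inertia $m_i>0$ and a damping $d_i>0$, collected in diagonal matrices $M$ and $D$. Given balanced injections $P$, the voltage angles obey

$$
M\ddot\theta_g+D\dot\theta_g=(P-L\theta)_g,\qquad 0=(P-L\theta)_c. \tag{3}
$$

By (1) and (2), the second equation implies

$$
(P-L\theta)_g=P_{\rm red}-L_{\rm red}\theta_g. \tag{4}
$$

Before the fault, the system rests at an operating point $\theta^\star$ with $L\theta^\star=P$. We write $\varphi=\theta_g-\theta_g^\star$ and $\omega=\dot\varphi$.

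The fault opens a line $\alpha$–$\beta$ whose removal leaves the network connected. Set

$$
a=e_{(\alpha,\beta)},\qquad b=b_{\alpha\beta},\qquad P_{\alpha\beta}=b\,a^\top\theta^\star,\qquad L'=L-b\,aa^\top .
$$

Thus $P_{\alpha\beta}$ is the pre-fault flow on the line. Let $L'_{\rm red}$ and $P'_{\rm red}$ be the reductions (1) formed with $L'$.

The Dirac-$\delta$ fault of [5, Sec. V] adds $\tau\delta(t)(L'_{\rm red}-L_{\rm red})$ to $L_{\rm red}$ and $\tau\delta(t)(P'_{\rm red}-P_{\rm red})$ to $P_{\rm red}$. The machine angles do not jump at $t=0$, so the machines receive the impulse

$$
p=\tau\,(P'_{\rm red}-L'_{\rm red}\theta_g^\star). \tag{5}
$$

For $t>0$, the response is the solution of

$$
M\ddot\varphi+D\dot\varphi+(L_{\rm red}+\epsilon\mathbb I)\varphi=0,\qquad \varphi(0)=0,\quad M\dot\varphi(0)=p. \tag{6}
$$

The physical system has $\epsilon=0$, whereas [5] takes $\epsilon>0$ and lets $\epsilon\to0$ at the end. We cover both conventions.

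The angle coherence, its damping-weighted version and the primary control effort are

$$
\mathcal P_\varphi=\int_0^\infty\!\varphi^\top\varphi\,dt,\qquad
\mathcal P_D=\int_0^\infty\!\varphi^\top D\varphi\,dt,\qquad
\mathcal P_\omega=\int_0^\infty\!\omega^\top D\omega\,dt .
$$

For uniform damping $d_i=d$, one has $\mathcal P_\varphi=\mathcal P_D/d$.

## IV. Closed Form Expressions from the Energy Balance

In this section $K$ is any symmetric positive semidefinite matrix. A *free motion* is a solution of $M\ddot x+D\dot x+Kx=0$. The derivative of a free motion is again a free motion.

**Proposition 1 (Energy balance).** *Every free motion satisfies*

$$
\int_0^\infty\dot x^\top D\dot x\,dt=E(0),\qquad\text{where } E=\tfrac12\dot x^\top M\dot x+\tfrac12x^\top Kx .
$$

*Proof.* The equation of motion gives $\dot E=-\dot x^\top D\dot x$, so it suffices to show that $E\to0$. Since $E\ge0$, the velocity $\dot x$ is square integrable. Applied to the free motions $\dot x$ and $\ddot x$, this shows that $\ddot x$ and $\dddot x$ are square integrable too.

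If $h$ and $\dot h$ are square integrable, then $h\to0$, because $|h|^2$ is integrable and has an integrable derivative. Hence $\dot x\to0$ and $\ddot x\to0$. It follows that $Kx=-M\ddot x-D\dot x\to0$, and therefore $x^\top Kx=(Kx)^\top K^\dagger(Kx)\to0$. ∎

**Proposition 2 (Response to an impulse).** *Let $p$ lie in the range of $K$, and let $\varphi$ be the free motion with $\varphi(0)=0$ and $M\dot\varphi(0)=p$. Then*

$$
\mathcal P_D=\tfrac12\,p^\top K^\dagger p,\qquad \mathcal P_\omega=\tfrac12\,p^\top M^{-1}p. \tag{7}
$$

*Proof.* Let $x$ be the free motion released from rest at $x(0)=-K^\dagger p$. Then $\dot x(0)=0$ and $M\ddot x(0)=-Kx(0)=p$. The free motions $\dot x$ and $\varphi$ have the same initial data, so $\dot x=\varphi$. Proposition 1 gives the first formula when applied to $x$, and the second when applied to $\varphi$. ∎

## V. Line Contingencies: Instantaneous Faults

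It remains to find $p$ and insert it into (7). The position of the line relative to the passive nodes enters through

$$
r=a_c^\top(L^{cc})^{-1}a_c,\qquad v=a_{\rm red}=a_g-L^{gc}(L^{cc})^{-1}a_c. \tag{8}
$$

The number $r$ is the effective resistance between $\alpha$ and $\beta$ when all active nodes are grounded. It satisfies $br<1$. This is clear if $a_c=0$. Otherwise $r>0$, and $u=(L^{cc})^{-1}a_c$ gives $r(1-br)=u^\top (L')^{cc}u>0$, since the faulted network is connected.

**Proposition 3 (Impulse of a line fault).** *The impulse (5) is $p=\tau f v$, where $f=P_{\alpha\beta}/(1-br)$.*

*Proof.* Open the line while holding the machine angles fixed. The angles become $\theta'=\theta^\star+\psi$, where $\psi_g=0$ and $\psi_c$ is determined by $(P-L'\theta')_c=0$. By (4) for the faulted network, $p=\tau(P-L'\theta')_g$. Setting $f=b\,a^\top\theta'$, we have

$$
P-L'\theta'=fa-L\psi .
$$

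The passive rows give $\psi_c=f(L^{cc})^{-1}a_c$, and the active rows then give $p=\tau fv$. Finally, $f=P_{\alpha\beta}+b\,a_c^\top\psi_c=P_{\alpha\beta}+brf$. ∎

We can now prove the main result.

**Proposition 4 (Angle coherence and primary control effort under a line fault).** *Consider the response (6) to a fault that leaves the network connected, with arbitrary $m_i>0$ and $d_i>0$. For every $\epsilon\ge0$,*

$$
\mathcal P_\omega=\frac{P_{\alpha\beta}^2\,\tau^2}{2}\;\frac{\sum_{i\in\mathcal N_g}m_i^{-1}v_i^2}{(1-br)^2}. \tag{9}
$$

*Both at $\epsilon=0$ and in the limit $\epsilon\to0^+$,*

$$
\mathcal P_D=\frac{P_{\alpha\beta}^2\,\tau^2}{2}\;\frac{\Omega_{\alpha\beta}-r}{(1-br)^2}, \tag{10}
$$

*where $\Omega_{\alpha\beta}$ is the resistance distance in the unreduced, pre-fault network. If $d_i=d$ for all $i$, then $\mathcal P_\varphi$ equals (10) divided by $d$.*

*Proof.* Let $w=L^\dagger a$, so that $Lw=a$ and $a^\top w=\Omega_{\alpha\beta}$. By (2), $v=L_{\rm red}w_g$. Hence $p=\tau fv$ lies in the range of $K=L_{\rm red}+\epsilon\mathbb I$ for $\epsilon=0$, and it does so for $\epsilon>0$ because $K$ is then invertible. Proposition 2 gives (9), as well as $\mathcal P_D=\frac12\tau^2f^2\,v^\top K^\dagger v$.

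Take $\epsilon=0$. The passive rows of $Lw=a$ read $L^{cg}w_g=a_c-L^{cc}w_c$. Therefore

$$
v^\top L_{\rm red}^\dagger v=v^\top w_g
=a_g^\top w_g-a_c^\top(L^{cc})^{-1}(a_c-L^{cc}w_c)
=\Omega_{\alpha\beta}-r ,
$$

which proves (10).

For $\epsilon>0$, substituting $v=(K-\epsilon\mathbb I)w_g$ gives

$$
v^\top K^{-1}v=v^\top w_g-\epsilon|w_g|^2+\epsilon^2\,w_g^\top K^{-1}w_g .
$$

Since $\|K^{-1}\|\le1/\epsilon$, this tends to $v^\top w_g$ as $\epsilon\to0^+$. ∎

The six formulas of [5] are read off by writing out (8) for each type of line, with unit vectors restricted to the relevant block.

| Faulted line | $r$ | $v$ |
|---|---|---|
| $\alpha,\beta$ active | $0$ | $e_\alpha-e_\beta$ |
| $\alpha,\beta$ passive | $e_{(\alpha,\beta)}^\top(L^{cc})^{-1}e_{(\alpha,\beta)}$ | $-L^{gc}(L^{cc})^{-1}e_{(\alpha,\beta)}$ |
| $\alpha$ active, $\beta$ passive | $[(L^{cc})^{-1}]_{\beta\beta}$ | $e_\alpha+L^{gc}(L^{cc})^{-1}e_\beta$ |

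With these entries, (10) divided by $d$ is Proposition 7 of [5], and (9) is Proposition 8 of [5]. For example, the first row gives

$$
\mathcal P_\varphi=\frac{P_{\alpha\beta}^2\tau^2}{2d}\,\Omega_{\alpha\beta},\qquad
\mathcal P_\omega=\frac{P_{\alpha\beta}^2\tau^2}{2}\,\big(m_\alpha^{-1}+m_\beta^{-1}\big).
$$

**Remark 1.** Uniform inertia, assumed in [5] for the angle coherence, was not used. Neither was the uniform ratio $d_i/m_i$, assumed there for the control effort. Critically damped modes, for which the stability matrix is not diagonalizable, need no separate treatment.

**Remark 2.** The numerator of (10) has the same meaning for all three types of lines. It is the amount by which the effective resistance between the ends of the line drops when all machines are grounded.

## VI. Line Contingencies: Finite Clearing Times

In [5], the Dirac-$\delta$ formulas are compared numerically with faults of finite duration. The energy balance also shows that they are the leading terms for short faults. This section is not needed for Proposition 4.

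**Proposition 5 (Short faults).** *Consider (3) with $L$ replaced by the connected Laplacian $L'$ during $0<t<\tau$, and with machine angles and frequencies continuous at both switching times. As $\tau\to0$ with all other parameters fixed, (9) holds with an error $O(\tau^3)$ and (10) with an error $O(\tau^4)$.*

*Proof.* Let $K=L_{\rm red}$ and $p=\tau fv$. By Proposition 3, during the fault

$$
M\ddot\varphi+D\dot\varphi+L'_{\rm red}\varphi=fv,\qquad \varphi(0)=\dot\varphi(0)=0. \tag{11}
$$

Hence $\varphi(t)=O(t^2)$ and $M\dot\varphi(t)=tfv+O(t^2)$. The interval $[0,\tau]$ thus contributes $O(\tau^3)$ to $\mathcal P_\omega$ and $O(\tau^5)$ to $\mathcal P_D$. After time $\tau$ the motion is free, so by Proposition 1 the rest of $\mathcal P_\omega$ is $\frac12p^\top M^{-1}p+O(\tau^3)$.

For the angles, integrating (11) gives

$$
q:=M\dot\varphi(\tau)+D\varphi(\tau)=p-L'_{\rm red}\int_0^\tau\varphi\,dt=p+O(\tau^3).
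$$

The symmetric matrices $K$ and $L'_{\rm red}$ have the same kernel and hence the same range, so $q$ lies in the range of $K$. Let $x$ be the free motion with $x(\tau)=-K^\dagger q$ and $\dot x(\tau)=\varphi(\tau)$. Then $M\ddot x(\tau)=q-D\varphi(\tau)=M\dot\varphi(\tau)$, so $\dot x=\varphi$ for $t\ge\tau$. By Proposition 1,

$$
\int_\tau^\infty\varphi^\top D\varphi\,dt
=\tfrac12q^\top K^\dagger q+\tfrac12\varphi(\tau)^\top M\varphi(\tau)
=\tfrac12p^\top K^\dagger p+O(\tau^4).
$$

The two leading terms are those of (7), which Proposition 4 evaluates. ∎

## VII. Conclusion

The line contingency formulas of Coletta and Jacquod follow from one energy balance, applied to the response and to its primitive. The primary control effort is the kinetic energy that the fault gives to the machines. The damping-weighted angle coherence is the potential energy of a static displacement, which explains why it involves effective resistances and does not depend on inertia.

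For nonuniform damping, the argument determines $\mathcal P_D$ but only bounds the unweighted coherence, $\mathcal P_D/\max_i d_i\le\mathcal P_\varphi\le\mathcal P_D/\min_i d_i$. Sharper estimates in that case would be a natural next step.
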